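# When Noisy Omissions Help: A Classification of Blockers for Learning Decision Trees and DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

A record of a diagnosis tends to omit the tests that the diagnosis did not need. When these omissions are perfectly reliable, decision trees are easy to PAC learn. Rao, Greiner and Hancock proposed a six-parameter model of unreliable records, in which each attribute is reported correctly, omitted or reported wrongly, with probabilities that depend on whether it was required or superfluous. This paper classifies all of these blockers, assuming fixed and known probabilities, independent errors and correct labels. Call the *reliability* of an attribute the absolute difference between its probabilities of being reported correctly and wrongly. We learn decision trees in polynomial time, under every distribution, whenever (i) required and superfluous attributes are omitted at different rates, and (ii) required attributes have reliability at least 1/2, or more than half that of superfluous ones. If (ii) fails, exponentially many examples are necessary. If (i) fails, the task is at least as hard as learning decision trees from ordinary uniform examples. The same classification holds for DNF formulae in which no term contains another. When the records come from several experts with different trees, the factor of two in (ii) becomes a factor of one, with the case of equality left open.

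## Introduction

Suppose a doctor follows a decision tree, and a learner tries to reconstruct that tree from her files. If each file lists exactly the tests she consulted, then each file displays a root-to-leaf path, and the learner need only assemble the paths [RGH94]. Real files are less tidy. Some results that she used are lost, some that she ignored are filed anyway, and some are copied wrongly. If each of these accidents has constant probability per attribute, a large sample may contain no undamaged path.

This paper determines when the omissions still make learning easy. They do so under very heavy noise. For example, suppose 30% of the required results and 31% of the superfluous ones are missing, and 49% of the filed results are wrong. Then decision trees are learnable in polynomial time under every distribution.

There is also a sharp limit, which appears even when every filed result is correct. Suppose each required result reaches the file with probability 0.4. If each superfluous result reaches it with probability 0.79, trees are learnable in polynomial time. If that probability is 0.8, every learner needs exponentially many files. Filing more correct information can thus make efficient learning impossible.

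**Motivation and Related Work:** Rao, Greiner and Hancock [RGH94] introduced superfluous-value blockers and learned decision trees from the perfect one. They also defined the six-parameter family studied here, but gave no learnability result for its noisy members. Greiner, Grove and Kogan [GGK97] treated DNF, as well as blockers that occasionally include superfluous values, exclude required ones or corrupt the data. We know of no earlier polynomial-time algorithm that tolerates all of these errors at constant rates, and of no earlier classification.

Without informative omissions, the best known algorithm for trees with $s$ leaves takes time $n^{O(\log s)}$ [EH89], and polynomial time is impossible under subexponential LWE assumptions [Var26]. Under the uniform distribution the problem is conjectured to be hard [BFKL93], and is hard for statistical queries [BFJ+94]. Distribution-free algorithms that tolerate attribute noise are known for classes such as $k$-DNF with constant $k$ [SV88].

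The closest technical work concerns *population recovery*, which Dvir et al. [DRWY12] introduced in order to learn DNF from restrictions. The goal there is to recover a distribution on strings from corrupted samples. Polynomial time is achievable under erasures [MS13]. Under bit flips it is achievable for sparse distributions [DST16], following [WY12; LZ15], but not for general ones [DOS17; PSW17].

These results do not apply directly here. The superfluous values have an arbitrary distribution, which need not be sparse. Moreover, an attribute has four hidden states (two values, each required or superfluous) but only three visible ones, so the channel cannot be inverted. This loss of information is the source of the threshold.

We use the theorem of [DST16] as a black box. We also borrow the growing of candidates one coordinate at a time [DRWY12], the plan of filtering before inverting [LZ15], a variant of Bernoulli cloning [BBH18], and the familiar low rank of two-view moment matrices [AHK12].

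## Framework

**Standard Model of Learning:** Instances $x\in\{+1,-1\}^n$ are drawn from an arbitrary distribution and labeled $T$ or $F$ by the target. The learner is given $n$, a bound $s$ on the size of the target, and $\epsilon,\delta$. With probability at least $1-\delta$ it must return a hypothesis with error at most $\epsilon$ on complete, uncorrupted instances [Val84].

A *term* is a string $t\in\{+1,-1,*\}^n$. Its *mask* is $m(t)=\{i:t_i\ne *\}$. We call $t'$ a *subterm* of $t$, written $t'\sqsubseteq t$, if $t'_i=t_i$ for all $i\in m(t')$. Each leaf of a decision tree corresponds to a term. For a given instance, the attributes in the mask of its leaf are *required*, and the rest are *superfluous*.

**Model of Noisy Blocking:**

**Definition 1 (Noisy blocker [RGH94])** *The blocker $\beta^{\vec p}$ turns an instance into a* record *$y\in\{+1,-1,*\}^n$, treating the attributes independently with the probabilities below. The label is passed on unchanged.*

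| Attribute is | Correct value | $*$ | Wrong value |
|---|---|---|---|
| Required | $p_{rc}$ | $p_{r*}$ | $p_{ri}$ |
| Superfluous | $p_{sc}$ | $p_{s*}$ | $p_{si}$ |

Throughout, $\vec p$ is fixed and known, and the degrees of our polynomials may depend on it. Put
$$\rho_r=p_{rc}-p_{ri},\qquad \rho_s=p_{sc}-p_{si}.$$
The reliabilities are $|\rho_r|$ and $|\rho_s|$.

**Definition 2 (Informative blocker)** *The blocker is* informative *if* (i) $p_{r*}\neq p_{s*}$, *and* (ii) $|\rho_s|<2|\rho_r|$ *or* $|\rho_r|\ge 1/2$.

## Results for Decision Trees

**Theorem 1** *Fix $\vec p$.*

*(a) If $\beta^{\vec p}$ is informative, then trees with at most $s$ leaves are PAC learnable in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$. The hypothesis is a tree with at most $s$ leaves.*

*(b) Suppose condition (ii) fails. For every $d\ge1$, any learner for $n=2d$, $s=(d+1)^2$, $\epsilon=1/(d+2)$ and $\delta=1/3$ needs at least $\frac13(2|\rho_r|)^{-d}$ examples. If $\rho_r=0$, no number suffices.*

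*(c) Suppose condition (i) fails. Then a polynomial-time learner under $\beta^{\vec p}$ yields a polynomial-time learner for decision trees from ordinary uniform examples.*

Thus, if the uniform-distribution problem is hard, the informative blockers are exactly those that permit polynomial-time learning.

We obtain (a) from a stronger statement. A *source* draws a hidden example $(t',x)$ with $t'\sqsubseteq x$, and emits a record of $x$ in which the required attributes are $m'=m(t')$. It may also emit nothing, in which case every statistic takes the value 0. The examples with one given label form a source. The *weight* $\mathrm{wt}(t')$ is the probability of drawing $t'$, and $t'$ is *active* if its weight is positive.

**Theorem 2** *Let $\beta^{\vec p}$ be informative. Suppose a source has at most $s$ active terms, none a proper subterm of another. In time $\mathrm{poly}(n,s,1/\eta,\log(1/\delta))$, and with probability at least $1-\delta$, RecoverTerms returns a set of active terms that includes every term of weight at least $\eta$.*

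```
Algorithm RecoverTerms( n, s, η )
  Let α = η/(8s)
  Compute a short list M of candidate masks             /* Lemma 4 */
  For each m in M
    Split m into two parts; list candidate values for each part
    Add every combination to the list L of terms        /* Lemma 4 */
  For each t in L, estimate its score to within α       /* Lemma 5 */
  Return each t in L whose estimate is at least 3η/4 and
    which has no proper subterm in L with estimate above α
End RecoverTerms
```
Figure 1: RecoverTerms algorithm for noisy records

Until we reach the lower bounds, the blocker is informative. Then $\rho_r\neq0$, and $\lambda=\rho_s/\rho_r$ satisfies $|\lambda|\le2$. The inequality is strict if $|\rho_r|<1/2$.

Every statistic below is polynomially bounded and can be evaluated to any inverse-polynomial accuracy in polynomial time. By Hoeffding's inequality, its mean can be estimated to any such accuracy from fresh records. There are polynomially many randomized steps. We give each a failure probability of $\delta/\mathrm{poly}$ and assume that all succeed.

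**Two Views of One Record:** For a hidden example $(t',x)$, define the *status* $a_i$ and the *signal* $v_i$ by
$$(a_i,v_i)=\begin{cases}(+1,\ x_i)& i\in m',\\ (-1,\ \lambda x_i)& i\notin m'.\end{cases}$$
Read $*$ as 0 in arithmetic. Given the hidden example, the quantities
$$A=1-2\,\frac{\mathbf 1[y_i=*]-p_{r*}}{p_{s*}-p_{r*}},\qquad V=\frac{y_i}{\rho_r},\qquad Q=\frac{1+\lambda^2+(1-\lambda^2)A}{2}$$
have means $a_i$, $v_i$ and $v_i^2$. Let $K\geq1$ be a constant bounding their absolute values, and put $\mu=1/(3K)$. For $I\subseteq[n]$ and $w\in[-K,K]^I$, let $\mathcal N_w$ be the product distribution on $\{\pm1\}^I$ with means $\mu w_i$.

**Lemma 1** *From $y_I$ we can generate two strings that, given the hidden example, are independent draws from $\mathcal N_{v_I}$ ("signal bits"). Alternatively, we can generate two independent draws from $\mathcal N_{a_I}$ ("status bits").*

*Proof.* Independently at each coordinate, output $(z,z')\in\{\pm1\}^2$ with probability
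$$\tfrac14\left(1+\mu V(z+z')+\mu^2Q\,zz'\right).$$
These four numbers sum to 1, and they are nonnegative because $2\mu K+\mu^2K<1$. Averaging over $y_i$ gives $\frac14(1+\mu v_iz)(1+\mu v_iz')$. For status bits, replace $(V,Q)$ by $(A,1)$. ∎

**Decoding a Known List:** We use the following result.

**Fact ([DST16, Theorem 1.1])** *Fix $\mu\in(0,1)$, and let $\pi$ be an unknown distribution on at most $k$ strings in $\{\pm1\}^I$. From $\mathrm{poly}(k,|I|,1/\xi)$ draws of $\sum_w\pi(w)\mathcal N_w$, one can estimate every $\pi(w)$ to within $\xi$, with probability at least $2/3$.*

**Lemma 2** *There is a bound $B(k)=\mathrm{poly}(k,n)$ with the following property. For each $C\subseteq\{\pm1\}^I$ with $|C|\le k$, there are* decoders *$\Phi_c$, $c\in C$, such that $|\Phi_c|\le B(k)$ and*
$$\mathbb E_{z\sim\mathcal N_{c'}}\Phi_c(z)=\mathbf 1[c=c']\qquad(c,c'\in C).$$
*They can be evaluated to within $\xi$ in randomized time $\mathrm{poly}(k,n,1/\xi)$.*

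*Proof.* Let $N=\mathrm{poly}(k,n)$ bound the number of draws in the Fact at accuracy $1/(3k)$, and put $\sigma=1/(6N)$. We first show that
$$\Big\|\sum_c f_c\,\mathcal N_c\Big\|_1\ge\sigma\|f\|_1\qquad(f\in\mathbb R^C).\tag{1}$$
Scale so that $\|f\|_1=2$, and call the left side $\zeta$. We may assume $\zeta<1$. The masses of the positive and negative parts of $f$ sum to 2 and differ by at most $\zeta$, so each is within $\zeta/2$ of 1. Normalizing these parts gives two distributions with disjoint supports, whose noisy versions are within total variation distance $\zeta$. One of them gives some string mass at least $1/k$, so the Fact distinguishes them with $N$ draws. Hence $N\zeta\ge1/3$, which is (1).

Now put $\phi_c(z)=\mathcal N_c(z)/\sum_{c'}\mathcal N_{c'}(z)$ and $G_{cc'}=\mathbb E_{\mathcal N_{c'}}\phi_c$. The matrix $G$ is symmetric. By Cauchy–Schwarz and (1),
$$f^\top Gf=\sum_z\frac{\left(\sum_cf_c\mathcal N_c(z)\right)^2}{\sum_c\mathcal N_c(z)}\ge\frac{\sigma^2}{k}\|f\|_2^2 .$$
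Take $\Phi=G^{-1}\phi$ and $B(k)=k/\sigma^2$. The required means follow from the definition of $G$, and the bound follows from $\|\phi(z)\|_2\le1$. We can estimate $G$ by simulation. An estimate within $\xi/(2B(k)^2)$ in operator norm determines $\Phi$ to within $\xi\le 1$. ∎

**Finding an Unknown List:** The next lemma requires only approximate expectations, not samples. This will allow us to use a filter that takes negative values.

**Lemma 3** *Let $\pi$ be a nonnegative measure on at most $k$ points of $[-K,K]^I$. Suppose that, for each efficiently evaluable $\psi$ with $|\psi|\le1$, we can obtain*
$$\sum_w\pi(w)\,\mathbb E\,\psi(z,z'),\qquad z,z'\text{ independent draws from }\mathcal N_w,$$
*to within $\tau(k,\gamma)=\gamma/(32kB(4k)^2)$. Then in polynomial time we can list at most $2k$ strings that include every $c\in\{\pm1\}^I$ with $\pi(c)\ge\gamma$.*

*Proof.* Call such strings heavy. We process the coordinates in order, keeping at most $2k$ prefixes that include those of all heavy strings.

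Extend each kept prefix in both ways, obtaining a set $C$ of size at most $4k$. Let $e(w)\in\mathbb R^C$ be the mean of the vector of decoders for $C$, applied to the corresponding prefix of a draw from $\mathcal N_w$. Put
$$M=\sum_w\pi(w)\,e(w)e(w)^\top .$$
This matrix is positive semidefinite and has rank at most $k$. If $c\in C$ is a prefix of a heavy string, then $M\succeq\gamma\,e_ce_c^\top$, where $e_c$ is the standard basis vector.

Each entry of $M$ is an available expectation, with $\psi$ a product of two decoders divided by $B(4k)^2$. We therefore obtain a symmetric $\hat M$ with $\|\hat M-M\|\le\gamma/8$. Let $\Pi$ project onto its top $\min(k,|C|)$ eigenvectors. By Weyl's inequality, its remaining eigenvalues are at most $\gamma/8$. For a heavy prefix $c$ and $q=e_c-\Pi e_c$,
$$\gamma\|q\|^4=\gamma\langle q,e_c\rangle^2\le q^\top Mq\le\tfrac\gamma4\|q\|^2 .$$
Thus $\Pi_{cc}=1-\|q\|^2\ge3/4$. Keep the prefixes with $\Pi_{cc}\ge1/2$. There are at most $2k$ of them, since $\Pi$ has trace at most $k$. ∎

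**Listing Candidate Terms:** We spend some coordinates on checking the mask and the others on reading values. Lemmas 4 and 5 apply to any source with at most $s$ active terms.

Given a list $\mathcal M$ of at most $2s$ masks and any $m\subseteq[n]$, the *gaps* of $m$ are the sets $m\setminus m'$ with $m'\in\mathcal M\cup\{m\}$ and $m'\subseteq m$. For $H\subseteq m$, we say that a mask $m'$ *passes* $H$ if $m\setminus H\subseteq m'\subseteq m$. Equivalently, $m'$ agrees with $m$ outside $H$.

Apply Lemma 2 to the status vectors of $\mathcal M\cup\{m\}$, restricted to $[n]\setminus H$. Let the *filter* $\Psi_{m,H}$ be the decoder for $m$, evaluated on status bits outside $H$. Then $|\Psi_{m,H}|\le B_1:=B(3s)$, and
$$\mathbb E[\Psi_{m,H}\mid t',x]=\mathbf 1[m'\text{ passes }H]\qquad\text{whenever }m'\in\mathcal M.\tag{2}$$
Given the hidden example, the filter is independent of $y_H$.

**Lemma 4** *For any $\gamma\in(0,1)$, in time $\mathrm{poly}(n,s,1/\gamma)$ we can find a list $\mathcal M$ of at most $2s$ masks and a list $\mathcal L$ of at most $512s^5$ terms with masks in $\mathcal M$, such that $\mathcal L$ contains every term of weight at least $\gamma$.*

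The sizes of the lists do not depend on $\gamma$. This will keep the later choice of accuracies from being circular.

*Proof.* Put $\tau=\tau(8s^2,\gamma)$ and $\gamma_1=\tau/(2sB_1)\le\gamma$. The status vector takes at most $s$ values. Lemmas 1 and 3 therefore give a list $\mathcal M$ containing every mask of probability at least $\gamma_1$. Unlisted masks have total probability at most $s\gamma_1$.

Fix $m\in\mathcal M$, and let $\ell=\lceil\log_2 4s\rceil$. Find $H\subseteq m$ such that neither $H$ nor $m\setminus H$ contains a gap of size greater than $\ell$. A uniformly random $H$ fails with probability at most $2\cdot2s\cdot2^{-\ell-1}\le1/2$, and success can be checked.

Let $\pi$ be the distribution of $v_H$, restricted without renormalizing to examples whose mask is in $\mathcal M$ and passes $H$. Such an example has at most $\ell$ superfluous attributes in $H$. Hence $\pi$ has at most $s2^\ell\le8s^2$ points.

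Let $z,z'$ be signal bits on $H$. By (2), the mean of $\Psi_{m,H}\,\psi(z,z')$ is within $B_1s\gamma_1=\tau/2$ of the expectation needed in Lemma 3. Estimate this mean to within $\tau/2$. Lemma 3 then lists at most $16s^2$ strings on $H$. They include $t_H$ for every term $t$ with mask $m$ and weight at least $\gamma$, because $\pi(t_H)\ge\mathrm{wt}(t)$.

Repeat with $m\setminus H$ in place of $H$, and combine the two lists in all ways. Over all $m\in\mathcal M$ this gives at most $2s(16s^2)^2=512s^5$ terms. ∎

**Scoring a Candidate:** We must now discard the false candidates. For a term $t$ with mask $m$, define
$$g_t(t',x)=\mathbf 1[t'\sqsubseteq t]\prod_{i\in m\setminus m'}\frac{\lambda t_ix_i}{2},\qquad \nu(t)=\mathbb E\,g_t(t',x).$$
We call $\nu(t)$ the *score* of $t$. Since $|\lambda|\le2$, we have $|g_t|\le1$, and so
$$|\nu(t)|\le\sum_{t'\sqsubseteq t}\mathrm{wt}(t').\tag{3}$$
If no proper subterm of $t$ is active, then $\nu(t)=\mathrm{wt}(t)$.

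**Lemma 5** *For each $\alpha\in(0,1)$ there is $\gamma\le\alpha/s$, with $1/\gamma=\mathrm{poly}(n,s,1/\alpha)$, such that the lists of Lemma 4 let us estimate the score of any term to within $\alpha$ in time $\mathrm{poly}(n,s,1/\alpha)$.*

*Proof.* Fix $t$, with mask $m$. For $H\subseteq m$, put
$$G_H(t',x)=\mathbf 1[m'\text{ passes }H]\prod_{i\in H}t_iv_i .$$
For uniformly random $H\subseteq m$ we have $\mathbb E_HG_H=g_t$. Indeed, both sides vanish unless $m'\subseteq m$. In that case the expectation factors over $i\in m$. The factor is $(1+t_ix_i)/2=\mathbf 1[t'_i=t_i]$ for $i\in m'$, and $\lambda t_ix_i/2$ for $i\notin m'$.

In the next two steps, fix a hidden example with $t'\in\mathcal L$, so that $m'\in\mathcal M$.

*Step 1: grouping by the largest gap.* There are at most $3s$ gaps of $m$, and the empty set is one of them. Let $D_H$ be a largest gap contained in $H$, with ties broken in a fixed way. Put $\theta=\max(1,|\lambda|)/2\le1$.

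If $m'$ passes $H$, then $m\setminus m'$ is a gap contained in $H$. Therefore $|G_H|\le(2\theta)^{|D_H|}$. Splitting according to the value of $D_H$ gives
$$g_t=\sum_{\text{gaps }D}\ \mathbb E_{U}\Big[\mathbf 1[D_{D\cup U}=D]\;2^{-|D|}\,G_{D\cup U}\Big],\tag{4}$$
where $U$ is a uniformly random subset of $m\setminus D$. Each bracket has absolute value at most $\theta^{|D|}\le1$.

For an integer $\ell$, call $(D,U)$ *usable* if

1. $D_{D\cup U}=D$;
2. every gap $D'\subseteq D\cup U$ has $|D'\setminus D|\le\ell$; and
3. $|D|\le\ell$ or $|\rho_r|\ge1/2$.

For each $D$, condition 2 fails with probability at most $3s2^{-\ell}$. Condition 3 can fail only if $|\rho_r|<1/2$. In that case $\theta<1$, and the affected summands total at most $3s\theta^\ell$ in absolute value. So we can choose $\ell=O(\log(2s/\alpha))$ such that keeping only usable pairs changes (4) by at most $\alpha/3$.

*Step 2: a statistic for a usable pair.* Let $H=D\cup U$. For each term in $\mathcal L$ whose mask passes $H$, take all completions of its restriction to $U$. Call the resulting set $C\subseteq\{\pm1\}^U$. By condition 2, each such restriction has at most $\ell$ unspecified positions. Hence $|C|\le k:=512s^52^\ell$. Using the decoders for $C$, put
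$$\psi(z)=\sum_{w\in C}\Phi_w(z)\prod_{i\in U}t_iw_i .$$
The functions $w\mapsto\mathbb E_{\mathcal N_w}\psi$ and $w\mapsto\prod_{i\in U}t_iw_i$ are affine in each coordinate, and they agree on $C$.

If $m'$ passes $H$, then $C$ contains the whole subcube of completions of $t'_U$. The two functions therefore agree at every point of $[-K,K]^U$ that matches $t'$ on $U\cap m'$. In particular, they agree at $v_U$.

With $z$ a string of signal bits on $U$, define
$$X_{D,U}=\Psi_{m,H}\cdot\psi(z)\cdot\prod_{i\in D}\frac{t_iy_i}{2\rho_r}.$$
The three factors use disjoint coordinates, so they are independent given the hidden example. By (2) and $\mathbb E\,y_i=\rho_rv_i$, the conditional mean of $X_{D,U}$ is $2^{-|D|}G_H$.

*Step 3: choosing the accuracy.* Draw one $U$ for each gap $D$, and let $X$ be the sum of $X_{D,U}$ over the usable pairs. By condition 3, every record satisfies
$$|X|\le B_2:=3s\,B_1\,kB(k)\,\max\{1,(2|\rho_r|)^{-\ell}\}.$$
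This bound is polynomial in $n,s,1/\alpha$, and it does not depend on $\gamma$. Set $\gamma=\alpha/(3s(B_2+1))$.

On examples with $t'\in\mathcal L$, the conditional mean of $X$ is within $\alpha/3$ of $g_t$. The other examples have total weight at most $s\gamma$, so they add an error of at most $s\gamma(B_2+1)=\alpha/3$. Estimating $\mathbb EX$ to within $\alpha/3$ completes the proof. ∎

**Assembling the Tree:**

*Proof of Theorem 2.* Run Figure 1, with $\gamma$ as in Lemma 5. Call a term of $\mathcal L$ *marked* if its estimated score exceeds $\alpha$. A marked term has positive score, so by (3) it has an active subterm. By the hypothesis on the source, every active term has score equal to its weight.

Suppose $\mathrm{wt}(t)\ge\eta$. Then $t\in\mathcal L$, and its estimate is at least $3\eta/4$. It has no marked proper subterm, since it has no active proper subterm. So $t$ is returned.

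Conversely, suppose $t$ is returned. Then $\nu(t)\ge\eta/2$. By (3), some active $t'\sqsubseteq t$ has weight at least $\eta/(2s)=4\alpha$. This $t'$ belongs to $\mathcal L$ and is marked. Hence $t'=t$. ∎

*Proof of Theorem 1(a).* The terms of distinct leaves contradict one another, so Theorem 2 applies to each label. With $\eta=\epsilon/s$, we recover labeled leaves of the target whose total probability is at least $1-\epsilon$.

We assemble them as in [RGH94]. If at most one term remains, create a leaf, with that term's label if there is one. Otherwise split on an attribute that all remaining terms specify and on which two of them disagree. Such an attribute exists: the one tested at their lowest common ancestor in the target. The result has at most $s$ leaves, and it is correct on every instance that reaches a recovered leaf. ∎

**When Superfluous Values Are Too Reliable:** Let $R_\pm$ and $S_\pm$ be the distributions of the recorded symbol for a required and a superfluous attribute with value $\pm1$. Put $\kappa=\rho_r/\rho_s$, taking $\kappa=0$ if both are zero. In the cases considered below, $\rho_s=0$ only if $\rho_r=0$, and so
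$$\Delta:=R_+-R_-=\kappa(S_+-S_-),\qquad\|\Delta\|_1=2|\rho_r|.\tag{5}$$
Thus a change in a required value can be imitated by shifting probability between superfluous values. When $|\kappa|\le1/2$, the imitation can be repeated along a whole path without increasing the mass that is shifted. Products of measures below are tensor products.

*Proof of Theorem 1(b).* Here $|\kappa|\le1/2$. Divide the attributes into two blocks of size $d$. To *scan* a block, test its attributes in the order $d,d-1,\dots,1$, stopping at the first $-1$. Our trees scan both blocks, so they have $(d+1)^2$ leaves.

Let $u$ be the instance that is $+1$ everywhere. Any other instance is labeled $T$ if its second block is all $+1$, and $F$ otherwise. The two possible targets differ only in the label of $u$.

For $z\in\{\pm1\}^d$ not all $+1$, let $j$ be the largest index with $z_j=-1$. A block with content $z$ is recorded according to
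$$W_z=S_{z_1}\cdots S_{z_{j-1}}\,R_-\,R_+^{d-j}.$$
Define the signed weight $\omega(z)=\kappa^{j-1}z_1\cdots z_{j-1}$. By (5) and telescoping,
$$\sum_z\omega(z)W_z=\sum_{j=1}^d\Delta^{j-1}R_-R_+^{d-j}=R_+^d-\Delta^d.\tag{6}$$
Also, $\|\omega\|_1=\sum_{j=1}^d(2|\kappa|)^{j-1}\le d$.

Let $\omega_b^+$ and $\omega_b^-$ be the positive and negative parts of $\omega$, placed on block $b$, with the other block all $+1$. The measures $\omega_1^\pm$ lie on positive instances, and $\omega_2^\pm$ lie on negative ones. Put $Z=1+\|\omega\|_1\le d+1$, and consider two situations:

- $u$ is labeled $T$, and the distribution is $(\delta_u+\omega_1^-+\omega_2^+)/Z$;
- $u$ is labeled $F$, and the distribution is $(\delta_u+\omega_1^++\omega_2^-)/Z$.

By (6), the measures of positive records differ by $\Delta^dR_+^d/Z$. The measures of negative records differ by $-R_+^d\Delta^d/Z$. One labeled record therefore has total variation distance $(2|\rho_r|)^d/Z$ between the two situations.

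Since $u$ has probability $1/Z>\epsilon$, a successful hypothesis reveals which situation holds. A learner that uses $N$ examples and succeeds with probability $2/3$ must then have $N(2|\rho_r|)^d\ge1/3$. ∎

**When the Omission Rates Are Equal:**

*Proof of Theorem 1(c).* Given an ordinary uniform example, record every attribute as though it were required. Conditional on the leaf, the superfluous attributes are independent and uniform. The simulation records each of them according to $(R_++R_-)/2$, whereas $\beta^{\vec p}$ uses $(S_++S_-)/2$. These distributions coincide when $p_{r*}=p_{s*}$. The simulated records thus have exactly the distribution that the learner expects. ∎

## Extending the Model

**DNF Formulae:** Let the target be a DNF with at most $s$ terms, none a subterm of another. Any DNF can be put in this form by deleting terms. For a positive instance, the required attributes are those of a satisfied term. For a negative instance, they are any set of attributes whose values force the label. The choices may be random and may depend on the instance, and the learner must succeed for every rule of choice.

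**Corollary 1** *Theorem 1 holds for DNF in this model. In part (a), the hypothesis consists of terms of the target, and only positive examples are used.*

*Proof.* For (a), apply Theorem 2 to the positive examples with $\eta=\epsilon/s$, and return the disjunction of the recovered terms. Parts (b) and (c) carry over because the positive leaves of a tree form such a DNF, and its paths are a permitted rule of choice. ∎

**Several Experts:** One source of noise suggested in [RGH94] is that different experts use different trees. One expert's path may then be a subterm of another's. To model this, let each instance be assigned a term that it extends and that forces its label. The assignment may be random and may depend on the instance. We assume only that at most $s$ distinct terms are assigned to positive instances. The blocker $\beta^{\vec p}$ is then applied, with the assigned term's attributes required.

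**Theorem 3** *In this model, suppose $p_{r*}\ne p_{s*}$.*

*(a) If $|\rho_s|<|\rho_r|$, the target is PAC learnable by a DNF hypothesis in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.*

*(b) If $|\rho_s|>|\rho_r|$, put $\kappa=\rho_r/\rho_s$. Any learner for $n=2d$, $s=d+1$, $\epsilon=(1-|\kappa|)/3$ and $\delta=1/3$ needs at least $\frac13|\kappa|^{-d}$ examples. If $\kappa=0$, no number suffices.*

*Proof.* (a) The blocker is informative, and $|\lambda|<1$. Put $\eta=\epsilon/s$, and choose $h=O(\log(2/\eta))$ with $|\lambda|^h\le\eta/4$. Let $J=512s^52^h$ and $\alpha=\eta/(5J)$. Apply Lemmas 4 and 5 to the positive examples.

For $t\in\mathcal L$, let $\mathcal J(t)$ consist of the terms $t''$ such that $t'\sqsubseteq t''\sqsubseteq t$ for some $t'\in\mathcal L$ with $|m(t)\setminus m(t')|\le h$. Then $|\mathcal J(t)|\le J$. Return the disjunction of all terms in $\bigcup_t\mathcal J(t)$ whose estimated score exceeds $\alpha$. By (3), each returned term has an active subterm, so it covers only positive instances.

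It remains to show that every $t$ of weight at least $\eta$ has a returned subterm. Consider
$$\Gamma=\sum_{t''\in\mathcal J(t)}(|\lambda|/2)^{|m(t)\setminus m(t'')|}\,\nu(t'').$$
A hidden example $(t',x)$ contributes nothing unless $t'\sqsubseteq t$. In that case let $D=m(t)\setminus m'$. Its contribution is a sum of some of the $2^{|D|}$ monomials in the expansion of
$$\prod_{i\in D}\frac{|\lambda|+\lambda t_ix_i}{2},$$
and so has absolute value at most $|\lambda|^{|D|}$. If $t'\in\mathcal L$ and $|D|\le h$, all the monomials occur. The contribution is then nonnegative, and it equals 1 when $t'=t$. Hence
$$\Gamma\ge\mathrm{wt}(t)-s\gamma-|\lambda|^h\ge\eta/2 .$$
The coefficients in $\Gamma$ lie in $[0,1]$. So some $t''\in\mathcal J(t)$ has score at least $\eta/(2J)>2\alpha$, and it is returned. The error is therefore at most $s\eta=\epsilon$.

(b) Let $b$ be the sign of $\kappa$, with $b=+1$ if $\kappa=0$. Equation (5) reads $R_++|\kappa|S_{-b}=R_-+|\kappa|S_b$. Applying it at successive coordinates gives
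$$R_+^d+\sum_{j=1}^d|\kappa|^jS_b^{j-1}S_{-b}R_+^{d-j}=\sum_{j=1}^d|\kappa|^{j-1}S_b^{j-1}R_-R_+^{d-j}+|\kappa|^dS_b^d .\tag{7}$$
The left side is the record measure of a weighted family $\mathcal U$ of hidden examples. Its $d+1$ terms are subterms of the all-$(+1)$ term. The sum on the right is the record measure of a weighted family $\mathcal V$ with $d$ terms, each of which specifies a $-1$.

Use two blocks of size $d$. Let a subscript place a family on that block, with the other block required and all $+1$. Consider two situations:

- the target is "block 2 is all $+1$", the positive examples are $\mathcal U_1$, and the negative examples are $\mathcal V_2$;
- the target is "block 1 is not all $+1$", the positive examples are $\mathcal V_1$, and the negative examples are $\mathcal U_2$.

In each situation every assigned term forces its label. The total weight is the same number $Z$ in both, with $1\le Z\le2/(1-|\kappa|)$. After normalizing, (7) shows that the labeled records are at total variation distance $|\kappa|^d/Z$. The all-$(+1)$ instance has opposite labels in the two situations, and has probability at least $1/Z>\epsilon$ in each. The bound follows as in Theorem 1(b). ∎

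Part (a) covers what may be the most natural setting. Suppose superfluous values are omitted more often than required ones, and every filed value is wrong with the same probability $q<1/2$. Then
$$\rho_s=(1-p_{s*})(1-2q)<(1-p_{r*})(1-2q)=\rho_r .$$

## Summary

Omissions need not be accurate to make decision trees and DNF learnable. Any fixed difference between the two omission rates suffices, even when many filed values are wrong, provided that required values have reliability at least $1/2$ or more than half that of superfluous values. Beyond that threshold, the obstacle is a lack of information, and no amount of computation overcomes it. When the omission rates are equal, the ordinary uniform-distribution problem returns.

Our learner needs to know $\vec p$, and we have not tried to minimize the degree of its running time. We also leave open the boundary case $|\rho_s|=|\rho_r|$ for several experts.
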